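# A short proof of local quadratic convergence for the iterative minimization formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative minimization formulation (IMF) of Gao, Leng and Zhou locates an index-1 saddle point by minimizing a sequence of auxiliary functions. This paper gives a short proof of their convergence theorem: near a nondegenerate index-1 saddle, and for parameters $\alpha+\beta>1$, the iteration is well defined, differentiable and quadratically convergent. The gradient of each auxiliary function agrees, to first order at the current point, with a linear image of the gradient of the potential. The saddle therefore solves each subproblem up to a quadratically small residual, and convexity turns this residual into an error bound. The Jacobian of the iteration is never calculated. The proof holds in any real Hilbert space, covers both the original and the partially quadratic auxiliary function, and needs a $C^3$ potential instead of a $C^4$ one.

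*Keywords:* Saddle point; Transition states; Eigenvector-following; Iterative minimization; Quadratic convergence

## 1. Introduction

Rare transitions between two wells of a potential energy typically pass near a critical point with a single unstable direction. These index-1 saddle points determine the energy barriers, but ordinary descent methods move away from them. Eigenvector-following methods avoid this difficulty by climbing along the min-mode, the lowest eigenvector of the Hessian, while descending in the other directions. Examples are the method of Crippen and Scheraga [1], the dimer method [2] and the gentlest ascent dynamics [3].

Gao, Leng and Zhou [4] expressed this idea as a sequence of minimization problems, the iterative minimization formulation (IMF). From the current point $x$ and its min-mode they build an auxiliary function $L(\cdot\,;x)$, whose local minimizer $\Phi(x)$ is the next point. Their main theorem, stated as Theorem 1 in [5], asserts that $\Phi$ is well defined near the saddle and that its iterates converge quadratically. Theorem 3 of [5] gives the same conclusions for a cheaper auxiliary function, motivated by the work of Gould, Ortner and Packwood [6].

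The proofs known to us all follow the route of [4]. One differentiates the optimality condition for $\Phi(x)$ with respect to $x$. This produces the Jacobians of the min-mode and of two projected points, and after cancellations one finds that the Jacobian of $\Phi$ vanishes at the saddle. The rate then comes from a further derivative of $\Phi$, for which the potential is assumed to be $C^4$. The calculation is redone for the cheaper function in [5], and for a proximal variant by Gu, Zhang and Zhou [7]. The later account [8] also states the rate of the IMF under the $C^4$ assumption.

The contribution of this paper is a proof in which one application of Taylor's formula replaces both the Jacobian calculation and the extra derivative. We keep $x$ and its min-mode fixed and estimate the gradient of $L(\cdot\,;x)$ *at the saddle*. The quadratic error bound then comes first. The invariance of a neighborhood, the uniqueness of the fixed point and the vanishing of the Jacobian are all read off from it. As before, the result is local, the saddle is nondegenerate and the min-mode is exact.

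We retain three elementary ingredients of [4,5]: the formulas for the gradient and Hessian of $L$, the positivity of that Hessian, and the use of the implicit function theorem for differentiability. Testing a local model at the true solution is the classical way to analyze Newton's method [9], and it was extended to nonlinear models by Robinson [10]; see also [11]. In saddle search, the closest argument is that of Du and Shi [12]. They prove quadratic convergence under a Lipschitz Hessian, by a Newton-type estimate, for a different iteration built from a cubic model with reflected gradient and Hessian. What we add is the observation that the IMF itself falls under the classical argument.

Section 2 fixes the setting and states the theorem, and Section 3 proves it. Section 4 gives examples on the sharpness of the statement, and Section 5 is a summary. Appendix A recalls why the min-mode is differentiable.

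## 2. Iterative minimization formulation

### 2.1. The problem

Let $M$ be a real Hilbert space, and let $V$ be a real function of class $C^3$ near a point $x_*\in M$. Write $g=\nabla V$ and $H=\nabla^2V$. We call $x_*$ a *nondegenerate index-1 saddle point* if $g(x_*)=0$ and there are a unit vector $v_*$ and numbers $\lambda_*<0<\mu$ with

$$
H(x_*)v_*=\lambda_*v_*,\qquad \langle u,H(x_*)u\rangle\ge\mu|u|^2\quad\text{for all }u\perp v_*. \tag{1}
$$

In $\mathbb R^d$, (1) says that the two lowest Hessian eigenvalues satisfy $\lambda_1<0<\lambda_2$. Nondegeneracy is implicit in [5], where it is used just after Eqn. (10). It cannot be dropped (Section 4.1).

The min-mode $v(x)$ is the unit vector that minimizes $\langle u,H(x)u\rangle$. It is standard that, near $x_*$, it is an eigenvector of $H(x)$, is unique up to sign, and can be chosen $C^1$ in $x$ (Appendix A).

Besides Taylor's formula, we use the implicit function theorem in the following form [13, Section 10.2]. Let $F(y,x)$ be a $C^1$ map between Banach spaces, with $F(y_0,x_0)=0$ and $F_y(y_0,x_0)$ boundedly invertible. Then there is a $C^1$ map $y(x)$, defined near $x_0$, such that $y(x_0)=y_0$ and $F(y(x),x)=0$.

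### 2.2. The auxiliary functions and the main theorem

Fix real numbers $\alpha$ and $\beta$. For $x$ near $x_*$, let $P=P(x)$ be the orthogonal projection onto the span of $v(x)$, and let $Q=I-P$. The auxiliary function of [5, Eqn. (3)] is

$$
L(y;x)=(1-\alpha)V(y)+\alpha V\big(x+Q(y-x)\big)-\beta V\big(x+P(y-x)\big). \tag{2}
$$

The partially quadratic function $\tilde L$ of [5, Eqn. (26)] is obtained by replacing $V$, in the last two terms of (2), by its second order Taylor polynomial at $x$.

**Theorem 1.** *Let $x_*$ be a nondegenerate index-1 saddle point of a $C^3$ function $V$, and let $\alpha+\beta>1$. There is a constant $c>0$ such that the following hold for every sufficiently small open ball $\mathcal U$ centered at $x_*$.*

(i) *$x_*$ is a local minimizer of $L(\cdot\,;x_*)$.*

(ii) *For each $x\in\mathcal U$, the function $L(\cdot\,;x)$ is strictly convex on $\mathcal U$ and attains its minimum over $\mathcal U$ at a point $\Phi(x)$. This is its only local minimizer in $\mathcal U$.*

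(iii) *$x_*$ is the unique fixed point of $\Phi:\mathcal U\to\mathcal U$.*

(iv) *$\Phi$ is continuously differentiable on $\mathcal U$, and $\Phi_x(x_*)=0$.*

(v) *For each $x^{(0)}\in\mathcal U$, the iterates $x^{(k+1)}=\Phi(x^{(k)})$ converge to $x_*$, and*
$$|x^{(k+1)}-x_*|\le c\,|x^{(k)}-x_*|^2\qquad\text{for all }k\ge0 .$$

*The same statements hold with $\tilde L$ in place of $L$.*

This contains Theorems 1 and 3 of [5]. Those theorems assume $V\in C^4$ and, in part (iii), that $\mathcal U$ contains no other critical point of $V$. Neither assumption is needed here.

## 3. Proof of the main theorem

### 3.1. Two properties of the auxiliary functions

Derivatives written $\nabla$ are taken in $y$. The chain rule, and the fact that $P$ and $Q$ commute with $H(x)$, give

$$
\begin{aligned}
\nabla L(y;x)&=(1-\alpha)g(y)+\alpha Q\,g\big(x+Q(y-x)\big)-\beta P\,g\big(x+P(y-x)\big),\\
\nabla\tilde L(y;x)&=(1-\alpha)g(y)+(\alpha Q-\beta P)\big(g(x)+H(x)(y-x)\big).
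\end{aligned} \tag{3}
$$

Put $R(x)=(1-\alpha)I+\alpha Q-\beta P=I-(\alpha+\beta)P$. Both lines of (3) have the following two properties, which we write for $L$.

**(a)** Near $(x_*,x_*)$, the map $\nabla L$ is $C^1$ in $(y,x)$, and it is $C^2$ in $y$ with uniformly bounded second derivative. Indeed, $H$ and $P$ are $C^1$, the second derivative of $g$ is continuous and hence bounded near $x_*$, and $\|P\|,\|Q\|\le1$.

**(b)** Since $PH(x)P=PH(x)$ and $QH(x)Q=QH(x)$, we have (cf. [5, Eqns. (9), (10)])

$$
\nabla L(x;x)=R(x)\,g(x),\qquad \nabla^2L(x;x)=R(x)\,H(x).
$$

The point is that the *same* operator $R(x)$ appears in both identities. The argument below uses only (a) and (b), so it treats $L$ and $\tilde L$ together.

### 3.2. The error bound

**Proof of Theorem 1.** *Step 1: the saddle almost solves the subproblem.* Fix $x$ and consider

$$
y\longmapsto\nabla L(y;x)-R(x)\,g(y).
$$

By (b), this map and its derivative vanish at $y=x$. By (a), its second derivative is bounded by a constant $2K>0$ for all $x,y$ in a small open ball $B$ centered at $x_*$. Apply Taylor's formula about $x$ and evaluate at $y=x_*$. Since $g(x_*)=0$,

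$$
|\nabla L(x_*;x)|\le K|x-x_*|^2\qquad(x\in B). \tag{4}
$$

*Step 2: convexity.* The operator $\nabla^2L(x_*;x_*)=R(x_*)H(x_*)$ multiplies $v_*$ by $(1-\alpha-\beta)\lambda_*>0$ and agrees with $H(x_*)$ on $v_*^\perp$. By (1) and continuity, after shrinking $B$ there is $m>0$ with $\nabla^2L(y;x)\succeq mI$ for all $x,y\in B$. Thus $L(\cdot\,;x)$ is strictly convex on $B$, and integration along the segment from $x_*$ to $y$ gives

$$
m|y-x_*|^2\le\big\langle\nabla L(y;x)-\nabla L(x_*;x),\,y-x_*\big\rangle .
$$

By the Cauchy–Schwarz inequality and (4),

$$
m|y-x_*|\le|\nabla L(y;x)|+K|x-x_*|^2\qquad(x,y\in B). \tag{5}
$$

*Step 3: conclusion.* We have $\nabla L(x_*;x_*)=0$, and $\nabla^2L(x_*;x_*)\succeq mI$ is invertible. The implicit function theorem gives a $C^1$ map $\Phi$ from a neighborhood of $x_*$ into $B$ with $\nabla L(\Phi(x);x)=0$. Set $c=K/m$. Let $\mathcal U\subset B$ be any open ball centered at $x_*$, of radius at most $1/(2c)$, on which $\Phi$ is defined. Taking $y=\Phi(x)$ in (5) gives

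$$
|\Phi(x)-x_*|\le c\,|x-x_*|^2\le\tfrac12|x-x_*|\qquad(x\in\mathcal U). \tag{6}
$$

In particular $\Phi(x)\in\mathcal U$ and $\Phi(x_*)=x_*$. A critical point of a strictly convex function is its global minimizer and its only local one. This proves (ii), and (i) is the case $x=x_*$.

By the factor $\frac12$ in (6), every orbit in $\mathcal U$ converges to $x_*$. This proves (iii) and, together with the quadratic bound, (v).

Finally, $\Phi$ is $C^1$, and (6) shows that $\Phi(x)-\Phi(x_*)=o(|x-x_*|)$. This proves (iv). □

**Remark 1.** Inequality (5) also covers inexact solutions of the subproblem, as in the theory of inexact Newton methods [14]. Take $B$ so small that $\|H\|\le\Lambda$ on $B$. Suppose that $x\in B$ and that a solver returns $y\in B$ satisfying the stopping rule $|\nabla L(y;x)|\le\delta|g(x)|^\gamma$ of [5, Eqn. (13)], with $\delta,\gamma>0$. Then

$$
m|y-x_*|\le\delta\Lambda^\gamma|x-x_*|^\gamma+K|x-x_*|^2 .
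$$

This is the upper bound in the error recursion [5, Eqn. (15)]. We make no claim about the cost of the solver.

## 4. Examples

These examples concern the sharpness of Theorem 1 and play no part in its proof.

### 4.1. Quadratic potentials

For $V(s,t)=-s^2$ on $\mathbb R^2$, the Hessian has exactly one negative eigenvalue, but $L(y;x)$ does not depend on the second coordinate of $y$. Hence (ii) fails without nondegeneracy.

If $V$ is quadratic and satisfies (1), the map in Step 1 vanishes identically. Then $\Phi(x)=x_*$, as was noted in [4]. So there is no general lower bound matching (v), and the phrase "exactly the second order" in [5] has the meaning given to it there, namely the inequality in (v).

### 4.2. A cubic potential

The exponent 2 in (6) cannot be increased for any admissible $\alpha,\beta$. Take

$$
V(s,t)=\tfrac12(t^2-s^2)+s^2t,\qquad x_*=0,\qquad x=(\varepsilon,\varepsilon).
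$$

Then $g(s,t)=(-s+2st,\ t+s^2)$ and $v(x)=(1,-\varepsilon)+O(\varepsilon^2)$. Up to errors $O(\varepsilon^3)$,

$$
\begin{aligned}
Px&=(\varepsilon-\varepsilon^2,\,-\varepsilon^2), & Q\,g(Px)&=(0,\,-\varepsilon^2),\\
Qx&=(\varepsilon^2,\,\varepsilon+\varepsilon^2), & P\,g(Qx)&=(-2\varepsilon^2,\,0).
\end{aligned}
$$

By (3), $\nabla L(0;x)=\varepsilon^2(2\beta,-\alpha)+O(\varepsilon^3)$. The same expansion holds for $\tilde L$, because $g(x)-H(x)x=-\varepsilon^2(2,1)$.

We also have $\nabla^2L(0;0)=\operatorname{diag}(\alpha+\beta-1,\,1)$, and $\Phi(x)=O(\varepsilon^2)$ by (6). Expanding $\nabla L(\Phi(x);x)=0$ about $y=0$ therefore gives, for either auxiliary function,

$$
\Phi(x)=\varepsilon^2\Big(-\frac{2\beta}{\alpha+\beta-1},\ \alpha\Big)+O(\varepsilon^3).
$$

The leading vector is nonzero, since $\alpha+\beta>1$.

## 5. Summary

At the current point, the gradient and Hessian of the auxiliary function are those of the potential multiplied by one common operator. Taylor's formula therefore shows that a nearby saddle satisfies the optimality condition of the subproblem up to a quadratic residual. For a nondegenerate index-1 saddle of a $C^3$ potential and $\alpha+\beta>1$, the subproblem is locally strongly convex. The residual bound then becomes the error bound (6), which yields the five assertions of the convergence theorem for both auxiliary functions.

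## Appendix A. Differentiability of the min-mode

This standard fact is also used in [4,5]. We include the argument for completeness.

Consider the $C^1$ equations $H(x)v-\lambda v=0$ and $\frac12(|v|^2-1)=0$. At $(v_*,\lambda_*,x_*)$, their derivative in $(v,\lambda)$ is

$$
(w,\tau)\longmapsto\big((H(x_*)-\lambda_*I)w-\tau v_*,\ \langle v_*,w\rangle\big).
$$

This map is invertible, because by (1) the operator $H(x_*)-\lambda_*I$ annihilates $v_*$ and is invertible on $v_*^\perp$. The implicit function theorem gives a $C^1$ eigenpair $(v(x),\lambda(x))$ near $x_*$, with $|v(x)|=1$.

Let $P(x)$ be the orthogonal projection onto the span of $v(x)$. The self-adjoint operator $(I-2P(x))H(x)$ is continuous in $x$ and is bounded below by $\min\{\mu,|\lambda_*|\}I$ at $x_*$. It therefore stays positive definite near $x_*$. Hence $\lambda(x)<0$ and $H(x)$ is positive on $v(x)^\perp$, so $\pm v(x)$ are the only unit minimizers of $\langle u,H(x)u\rangle$.

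## References

[1] G.M. Crippen, H.A. Scheraga, Minimization of polypeptide energy: XI. The method of gentlest ascent, Arch. Biochem. Biophys. 144 (1971) 462–466.

[2] G. Henkelman, H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, J. Chem. Phys. 111 (1999) 7010–7022.

[3] W. E, X. Zhou, The gentlest ascent dynamics, Nonlinearity 24 (2011) 1831–1842.

[4] W. Gao, J. Leng, X. Zhou, An iterative minimization formulation for saddle point search, SIAM J. Numer. Anal. 53 (2015) 1786–1805; arXiv:1406.1991.

[5] W. Gao, J. Leng, X. Zhou, Iterative minimization algorithm for efficient calculations of transition states, J. Comput. Phys. 309 (2016) 69–87.

[6] N. Gould, C. Ortner, D. Packwood, An efficient dimer method with preconditioning and linesearch, arXiv:1407.2817, 2014.

[7] S. Gu, H. Zhang, X. Zhou, Towards robust calculation of index-$k$ saddle point: iterative proximal-minimization and differential game model, arXiv:2212.08256, 2022.

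[8] S. Gu, H. Zhang, X. Zhang, X. Zhou, Iterative proximal-minimization for computing saddle points with fixed index, arXiv:2501.14840, 2025.

[9] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[10] S.M. Robinson, Newton's method for a class of nonsmooth functions, Set-Valued Anal. 2 (1994) 291–305.

[11] D. Klatte, B. Kummer, Approximations and generalized Newton methods, Math. Program. 168 (2018) 673–716.

[12] Q. Du, B. Shi, A second-order method for locating critical points of prescribed index on energy landscapes, arXiv:2609.11038, 2026.

[13] J. Dieudonné, Foundations of Modern Analysis, Academic Press, New York, 1960.

[14] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.
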